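# On the limiting approximation ratio of instance-independent generalized hill climbing algorithms for MAX-CUT

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized hill climbing (GHC) algorithms accept a move when its cost increase is at most a random threshold. This paper determines the worst-case limiting approximation ratio of their equilibrium distributions for weighted MAX-CUT with uniformly chosen single-vertex flips. It assumes only that the law of the threshold depends on the iteration alone, and that the threshold is non-negative with probability bounded away from zero. The ratio takes exactly two values. It is 1 if the thresholds vanish with asymptotically exponential tails. In every other case it is 1/2, the guarantee of plain local search or of a random cut. For vanishing Gaussian thresholds, the ratio is $1/2+O(1/N)$ on certain weighted graphs with $N+1$ vertices and maximum degree four. For monotone schedules with no asymptotically exponential subsequence, no choice of finite inner loop lengths gives a worst-case guarantee above 1/2.

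*Keywords:* Generalized hill climbing; Simulated annealing; Noising method; Maximum cut; Approximation ratio; Local search

## 1. Introduction

A heuristic for a hard discrete optimization problem can be judged by the worst solution it may settle on. For example, MAX-CUT asks for a partition of the vertices of a weighted graph into two sides that maximizes the weight of the edges between them. *Local search* moves one vertex at a time while this helps. It stops at a cut of at least half the optimal weight, and the factor 1/2 is tight.

Stochastic local search tries to do better by accepting some worsening moves. *Simulated annealing* does so with a probability that is exponentially small in the loss, and reaches a global optimum under sufficiently slow cooling [11]. The *noising method* [5] and *threshold accepting* [7] use other rules. Johnson and Jacobson [13] treat all of these as *generalized hill climbing* (GHC) algorithms, in which the loss is compared with a random threshold. Following Anily and Federgruen [1], they give sufficient conditions for the equilibrium distributions to concentrate on the global optima. Their conditions require neither exponential acceptance nor reversibility. They ask whether the conditions can be relaxed, and whether the threshold distribution can be tailored to a class of problems.

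It is known that the acceptance rule matters. Schuur [17] classifies the cost-dependent rules that give reversible chains. Without reversibility, the limit is governed by a virtual energy that may differ from the objective function [10,18]. In game theory, Bergin and Lipman [3], Blume [4] and Sandholm [16] show that different noise models can select different equilibria. Chung et al. [6] and Penna [14] bound the inefficiency of the selected states in load balancing games, under imitation dynamics and concurrent logit updates respectively. These results leave open how much is lost on a standard optimization problem when only the shape of the noise is changed. One might expect a nearly exponential rule to be nearly optimal. For instance, Ball et al. [2] observe that Gaussian noise closely mimics thermal acceptance, and use it in this way.

The main result of this paper is that there is no intermediate behavior in the worst case. Consider any GHC algorithm whose threshold law depends only on the iteration, and which accepts non-worsening moves with probability bounded away from zero. On weighted MAX-CUT with single-vertex flips, its limiting approximation ratio is 1 if it is asymptotically exponential, and exactly 1/2 otherwise. The first alternative is classical (see [9,10]). The second appears to be new. It shows that, for such algorithms, the conditions of [13] cannot be extended beyond the exponential case on all instances, even if optimality is weakened to any fixed ratio above 1/2.

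The constructions treat uncut edges as particles, which the algorithm's own noise pumps toward the heavy end of a path until every second edge is uncut. The idea that non-thermal noise can drive transport against a force is taken from the physics of ratchets [15]. One of the proofs also uses Ellison's idea of step-by-step evolution [8].

Section 2 fixes the notation. Section 3 gives the constructions and states the results. Section 4 applies them to familiar acceptance rules, and Section 5 discusses their scope. The longer proofs are collected in the appendices.

## 2. Definitions and notation

An *instance* $\Gamma$ is a graph with $\nu$ vertices and at least one edge, with positive edge weights $w_{uv}$ of total $W$. A solution is a sign vector $\sigma\in\Omega=\{-1,1\}^\nu$. Let $\mathrm{cut}(\sigma)$ be the weight of the edges whose ends have opposite signs, and let $\mathrm{OPT}$ be its maximum. The objective function to be minimized is $c=W-\mathrm{cut}$, and $G$ is the set of its global minima.

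Flipping the sign of vertex $v$ gives a solution $\sigma^v$ and changes $c$ by

$$\Delta_v(\sigma)=-\sigma_v\sum_u w_{uv}\sigma_u .$$

The flip is *uphill* if $\Delta_v>0$ and *downhill* if $\Delta_v<0$. A *local optimum* is a solution with no downhill flip.

**Definition 2.1.** An *oblivious* GHC algorithm is a sequence of real random variables $R_k$, whose laws depend on neither the instance nor the current solution, such that $\kappa=\inf_k\Pr(R_k\ge0)>0$. Write

$$a_k(z)=\Pr(R_k\ge z),\qquad V_k(z)=-\ln a_k(z).$$

Each step of outer iteration $k$ has the transition matrix $P(k)$ given by $P_{\sigma,\sigma^v}(k)=a_k(\Delta_v(\sigma))/\nu$, with the remaining probability on the diagonal.

Note that [13] takes $R_k\ge0$, so that $\kappa=1$. Definition 2.1 also admits symmetric noise. As in [13], convergence first refers to the equilibrium distributions $\pi(k)$ of $P(k)$, which correspond to infinitely long inner loops. Finite inner loops are treated in Theorem 3.3.

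**Definition 2.2.** Let $r_k(\Gamma)=E_{\pi(k)}[\mathrm{cut}]/\mathrm{OPT}$, using the worst equilibrium distribution if there are several. The *limiting ratio* of the algorithm is

$$\rho=\inf_\Gamma\ \liminf_{k\to\infty}r_k(\Gamma).$$

**Definition 2.3.** The algorithm is *asymptotically exponential* if there are $\beta_k\to\infty$ with $V_k(z)/\beta_k\to z$ for every $z>0$. It is *nowhere exponential* if no subsequence of it is asymptotically exponential.

Given an equilibrium distribution $\pi$, the *flow* from $\sigma$ to $\sigma'$ is $\pi(\sigma)P_{\sigma,\sigma'}$. The flow out of any set equals the flow into it. In particular, if every uphill flip is accepted with probability at most $\epsilon$, then

$$\pi(\sigma)\le \nu\epsilon/\kappa\quad\text{whenever $\sigma$ is not a local optimum.}\tag{1}$$

Indeed, the flow out of $\{c\ge c(\sigma)\}$ is at least $\pi(\sigma)\kappa/\nu$, and the flow into it is at most $\epsilon$.

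## 3. Proof of the dichotomy

Theorem 3.1 gives the two lower bounds on $\rho$. Propositions 3.1–3.3 give bad instances for three kinds of non-exponential noise, and Theorem 3.2 combines them.

**Theorem 3.1.** *For every oblivious GHC algorithm and every instance, $r_k(\Gamma)\ge1/2$ for all $k$. If the algorithm is asymptotically exponential, then $\pi(k)(G)\to1$.*

**Proof.** See Appendix 1.

All the constructions start from the following graph.

**Definition 3.1.** The *chain* with parameters $K>0$ and $u_1,\dots,u_N$ has vertices $v_0,\dots,v_N$.

- For $1\le i<N$, the chord $v_{i-1}v_{i+1}$ has weight $K$.
- For $1\le i\le N$, the edge $v_{i-1}v_i$ has weight $u_i+K$ if $i\in\{1,N\}$, and $u_i+2K$ otherwise. These weights must be positive.

Put $b_i=1$ if $v_{i-1}v_i$ is uncut, and $b_i=0$ otherwise. If $b_i=1$, there is a *particle* at *site* $i$. The configuration $b$ is *legal* if $b_N=0$ and no two particles are adjacent.

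The vector $b$ determines $\sigma$ up to a global sign. The chord $v_{i-1}v_{i+1}$ is uncut exactly when $b_i=b_{i+1}$, so

$$c=(N-1)K+\sum_{i=1}^Nu_ib_i+2K\sum_{i=1}^{N-1}b_ib_{i+1}.\tag{2}$$

For $0<i<N$, flipping $v_i$ changes both $b_i$ and $b_{i+1}$. It therefore makes a particle *hop* between these two sites, or it creates or removes an adjacent pair. Flipping $v_0$ *injects* or removes a particle at site 1, and flipping $v_N$ does the same at site $N$. A flip between two legal configurations is a *legal move*.

**Lemma 3.1.** *Let $K$ and $\gamma>0$ be fixed, and let $u_i=\gamma i+O(1)$. Then $W$ and $\mathrm{OPT}$ are both $\gamma N^2/2+O(N)$. If $b$ is legal and has particles at $N-1,N-3,\dots$ down to a site of order $O(1)$, then its cut is $\gamma N^2/4+O(N)$.*

**Proof.** The total weight is $W=\sum_i u_i+3(N-1)K$. By (2), the empty configuration has $c=O(N)$, and $b$ has $c=\gamma N^2/4+O(N)$. □

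The second construction protects the chain against single flips.

**Definition 3.2.** For odd $N\ge7$, let $S_N$ be the chain with

$$K=3,\qquad u_1=1,\qquad u_i=i-4\ \ (2\le i<N),\qquad u_N=N-2.$$

Write $D_i$ for $\Delta_{v_i}$ in $S_N$. Call a configuration *settled* if $D_i\ge-1$ for all $i$. Let $b^*$ have particles exactly at $2,4,\dots,N-1$, and let $\pm\sigma^*$ be its two sign vectors.

For even $n\ge2$ and odd $h$ with $1\le h\le2n+1$, define $\Gamma(N,n,h)$ as follows.

- Replace each $v_i$ by a class $C_i$ of $n$ mutually non-adjacent *twins*.
- Replace each edge $v_iv_j$ by all $n^2$ edges between $C_i$ and $C_j$, each with the original weight $w_{ij}$.
- For each $i$, add a *switch* vertex, joined to every twin of $C_i$ with weight $h$, and to its own *pendant* vertex with weight $nh+1$.

**Lemma 3.2.**

(i) *At a legal configuration of $S_N$, every flip leading to an illegal configuration has $D\ge3$. The legal hop $1\to2$ has $D=-3$. Every other legal forward hop or injection has $D=1$. Every configuration that is not settled has a flip with $D\le-3$.*

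(ii) *At $b^*$, every flip has $D\ge3$.*

(iii) *From any settled configuration, $b^*$ can be reached through settled configurations by steps of two types. Type I is a single legal move with $|D|=1$. Type II applies when $b_1=b_2=b_3=0$, and is an injection followed by the hop $1\to2$.*

(iv) *In $\Gamma(N,n,h)$, every $\Delta_v$ is an odd integer, the edges at the switches weigh at most $6(N+1)n^2$ in total, and $\mathrm{OPT}=n^2(N^2/2+O(N))$.*

(v) *Fix either choice of $\sigma^*$, and call a twin of $C_i$ displaced if its sign is not $\sigma_i^*$. If at most $r$ twins are displaced and $n>2r(N+1)+1$, then displacing a twin is uphill and restoring a twin is downhill, whatever the signs of the switches.*

**Proof.** See Appendix 2.

The next two propositions concern vanishing noise, under the following hypothesis.

**(H)** For every $z>0$, $V_k(z)$ is finite for large $k$ and tends to infinity. For some rational $x>0$, the limit $\phi(z)=\lim_kV_k(z)/V_k(x)\in[0,\infty]$ exists for every rational $z>0$.

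The function $\phi$ is nondecreasing, and $\phi(x)=1$.

**Proposition 3.1.** *Assume* (H). *Suppose that $\phi$ is unbounded (or takes the value $\infty$), and that $\phi(y)<y/x$ for some rational $y>0$. Then there is a constant $C$ such that, for every $N\ge5$, some chain with $N+1$ vertices and rational weights satisfies*

$$\pi(k)\{\mathrm{cut}\le(1/2+C/N)\,\mathrm{OPT}\}\to1.\tag{3}$$

*The chain and $C$ depend on the algorithm only through $x$, $y$ and $\phi$.*

**Proof.** See Appendix 3.

**Proposition 3.2.** *Assume* (H), *with $\phi$ bounded. Then for every odd $N\ge7$,* (3) *holds with an absolute constant $C$ on the instance $\Gamma(N,2N+4,4N+9)$, after its weights are multiplied by an integer that depends only on $N$ and $\phi$.*

**Proof.** See Appendix 4.

Noise that does not vanish reduces to the following case.

**Proposition 3.3.** *Fix $q\in(0,1]$ and $\varepsilon>0$. Consider the Markov chain that accepts every downhill flip, and accepts every uphill flip with probability $q$. There is an instance with integer weights and no zero $\Delta_v$ on which its equilibrium distribution satisfies $E[\mathrm{cut}]\le(1/2+\varepsilon)\,\mathrm{OPT}$.*

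**Proof.** See Appendix 5.

**Theorem 3.2.** *For every oblivious GHC algorithm,*

$$\rho=\begin{cases}1&\text{if the algorithm is asymptotically exponential,}\\ 1/2&\text{otherwise.}\end{cases}$$

**Proof.** See Appendix 6.

Theorem 3.3 shows that the failure is not caused by infinitely long inner loops.

**Theorem 3.3.** *Let an oblivious GHC algorithm be nowhere exponential. Suppose that $a_k(z)$ is nonincreasing in $k$ for each $z>0$, and monotone in $k$ for each $z\le0$. Fix any finite inner loop lengths $M_k\ge1$, and let $\sigma(t)$ be the solution after $t$ steps. Then for every $\varepsilon>0$ there are an instance and an initial solution with*

$$\liminf_{t\to\infty}E[\mathrm{cut}(\sigma(t))]\le(1/2+\varepsilon)\,\mathrm{OPT}.$$

**Proof.** See Appendix 7.

When the noise has a fixed shape and is only rescaled, one instance defeats every schedule.

**Corollary 3.1.** *Let $R_k=t_kR$ with $0<t_k\to0$. Suppose that $\Phi(z)=-\ln\Pr(R\ge z)$ is finite, and that $\Phi(sz)/\Phi(z)\to s^\alpha$ as $z\to\infty$ for all $s>0$, where $0\le\alpha<\infty$. If $\alpha=1$, then $\rho=1$. If $\alpha\ne1$, then for every odd $N\ge7$ there is an instance, depending only on $\alpha$ and $N$, on which* (3) *holds for every such sequence $t_k$, with $C=C(\alpha)$. For $\alpha>0$, this instance has $N+1$ vertices and maximum degree four.*

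**Proof.** Here $V_k(z)=\Phi(z/t_k)$, so (H) holds for every rational $x>0$, with $\phi(z)=(z/x)^\alpha$. For $\alpha=1$, apply Theorem 3.1. For $\alpha=0$, apply Proposition 3.2. Otherwise apply Proposition 3.1, with $(x,y)=(1,2)$ if $\alpha<1$ and $(x,y)=(2,1)$ if $\alpha>1$. □

## 4. Illustrative examples

### 4.1. Gaussian thresholds

If $R$ is normal, then $\alpha=2$ and $\rho=1/2$. In the chain of Proposition 3.1, the increments $u_i-u_{i-1}$ may be taken to repeat the pattern

$$1,\ 1,\ 1,\ 1,\ 1,\ -2,\ -2 .$$

Carrying a particle across one period raises $c$ by $5-4=1$. However, an uphill step of size $z$ has a probability exponent proportional to $z^2$. The forward crossing therefore has total exponent 5, while the backward crossing has total exponent 8. The particles drift toward larger cost.

Logistic thresholds, which give Glauber acceptance, have $\alpha=1$. The two similar acceptance curves compared in [2] thus have limiting ratios 1/2 and 1.

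### 4.2. A small perturbation of simulated annealing

For $\delta>0$ and $\beta_k\to\infty$, let

$$a_k(z)=\exp\{-\beta_k(z+\delta\min\{z,1\})\},\qquad z>0.$$

This rule lies between the Metropolis rules with inverse temperatures $\beta_k$ and $(1+\delta)\beta_k$, and both of those have $\rho=1$. With $x=1$ it has $\phi(2)=(2+\delta)/(1+\delta)<2$. Hence $\rho=1/2$ for every $\delta>0$, already on graphs of maximum degree four.

### 4.3. The noising method and threshold accepting

Cauchy, Pareto and lognormal thresholds have $\alpha=0$, and Weibull thresholds have $\alpha$ equal to their shape parameter. By Corollary 3.1, all of them have $\rho=1/2$, except for Weibull shape one.

The noising method, as formulated in [13, Section 4.4], multiplies the noise by the largest objective function difference of the instance. For noise of a fixed shape this only rescales $t_k$, so Corollary 3.1 still applies.

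Threshold accepting with thresholds tending to zero also has $\rho=1/2$, for the simpler reason that $b^*$ eventually becomes absorbing in $S_N$.

## 5. Implications and conclusions

The conditions in [13] show that convergence on a given instance needs neither exponential acceptance nor reversibility. Theorem 3.2 shows how far this freedom extends when one threshold sequence must serve all weighted MAX-CUT instances. Unless the sequence is asymptotically exponential, the limiting guarantee is that of local search. No relaxation of the sufficient conditions can change this.

The theorem does not cover thresholds that depend on the current solution, such as those in [13, Section 4.1], or whose shape is tuned to the instance. It concerns the current solution rather than the best solution visited, since an irreducible chain eventually visits an optimum.

Two questions remain open. The first is whether the ratio 1/2 can be forced on unweighted graphs. The second is whether the unbounded degrees in Propositions 3.2 and 3.3 are needed.

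## Appendix 1. Proof of Theorem 3.1

Since $a_k$ is nonincreasing, $za_k(z)\le za_k(0)$ for all real $z$. In equilibrium the expected change of $c$ is zero, so

$$0=E\sum_v\Delta_va_k(\Delta_v)\le a_k(0)\,E\sum_v\Delta_v=2a_k(0)\,(2E[\mathrm{cut}]-W).$$

Hence $E[\mathrm{cut}]\ge W/2\ge\mathrm{OPT}/2$.

Now let the algorithm be asymptotically exponential. For large $k$ the chain is irreducible, and each flip has probability $\exp\{-\beta_k(\max\{\Delta,0\}+o(1))\}$. By the Markov chain tree theorem [10, Chapter 6], $\pi(k)(\sigma)$ is proportional to the sum, over spanning trees directed toward $\sigma$, of the product of the transition probabilities on the tree.

Fix $\sigma'\in G$. Reversing the path from $\sigma'$ to $\sigma$ maps the trees rooted at $\sigma$ bijectively to those rooted at $\sigma'$. It multiplies each product by $\exp\{\beta_k(c(\sigma)-c(\sigma')+o(1))\}$. Therefore $\pi(k)(\sigma)\to0$ for $\sigma\notin G$. □

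## Appendix 2. Proof of Lemma 3.2

(i) The values for legal moves follow from (2). Note that $u_i+u_{i+1}\ge-3$ for all $i$. A flip from a legal to an illegal configuration does one of four things:

- it creates a pair, at cost at least $6-3$;
- it hops or injects a particle next to another, at cost at least $6-3$;
- it hops a particle to site $N$, at cost 3;
- it creates a particle at site $N$, at cost at least $N-2$.

At an illegal configuration, removing an adjacent pair or the particle at $N$ has $D\le-3$. Hence the settled configurations are exactly the legal ones with $(b_1,b_3)\ne(1,0)$, and all others have a flip with $D\le-3$.

(ii) The only legal move at $b^*$ is the hop $2\to1$, which has $D=3$.

(iii) If $b_1=1$, remove that particle, which is a step of Type I. Every legal configuration with $b_1=0$ is settled. From now on, use only forward hops and steps of Type II. These keep $b_1=0$ and increase $\sum_i ib_i$. If no forward hop is legal, the particles (if any) occupy $N-1,N-3,\dots$ consecutively. These sites are even, so either $b=b^*$ or a step of Type II applies.

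(iv) Every weighted degree is odd, hence so is every $\Delta_v$. The edges at the switches weigh $(N+1)(2nh+1)\le6(N+1)n^2$. The estimate of $\mathrm{OPT}$ follows from Lemma 3.1, by giving each class a common sign.

(v) The weights of $S_N$ are at most $N+1$. By (ii), displacing a twin has

$$\Delta\ge3n-h-2r(N+1)>0.$$

Twins in one class have the same neighbors, so restoring a twin has $\Delta$ at most the negative of this bound. □

## Appendix 3. Proof of Proposition 3.1

*Construction.* Put $\lambda=\phi(y)$ and $\beta=V_k(x)$. Choose positive integers $A,B$ such that

$$\lambda<B/A<y/x\qquad\text{and}\qquad p=A+B\ \text{ is odd}.$$

This is possible because fractions with odd numerator and even denominator are dense. Let $d_1,d_2,\dots$ have period $p$, with $A$ terms equal to $y$ followed by $B$ terms equal to $-x$. Put

$$g=B-\lambda A>0,\qquad \Lambda=2+\lambda.$$

Choose an integer $L$ with $Lg>p^3\Lambda$, and put $\ell=p(L+p^2)$. Finally, choose a rational $K\ge\max\{x,y\}$ with $\phi(K)>\ell\Lambda$. None of these choices depends on $N$.

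Take the chain with $u_i=d_1+\dots+d_i$ for $i<N$, and $u_N=u_{N-1}+K$. Then $u_i\ge0$ and $u_i=\gamma i+O(1)$, where $\gamma=(Ay-Bx)/p>0$. By enlarging $C$, assume that $N>p$.

The values $\Delta_v$ depend only on $b$, so the process of configurations is a Markov chain. Write $P$ and $\pi$ for its transition matrix and equilibrium distribution at a large iteration $k$.

By (2), every illegal configuration has a downhill flip. By (1), the illegal configurations therefore have probability tending to zero. Also, every flip from a legal to an illegal configuration has $\Delta\ge K$, by the same four cases as in Appendix 2. The flow out of the legal set, and hence the flow into it, is therefore at most $\eta=a_k(K)$.

*Approximate detailed balance.* Regard an injection as a hop from site 0. A legal hop $i-1\to i$ has $\Delta=d_i$, regardless of the other particles. Define

$$\psi_i=\ln\frac{a_k(d_i)}{a_k(-d_i)},\qquad \mu(b)=\exp\Big\{\sum_ib_i(\psi_1+\dots+\psi_i)\Big\}.$$

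Then $\mu(b)P_{b,b'}=\mu(b')P_{b',b}$ for every legal move. As $k\to\infty$, the ratio $\psi_i/\beta$ tends to $-\lambda$ if $d_i=y$, and to 1 if $d_i=-x$. Call this limit the *gain* of the hop. The gains over a complete set of residues modulo $p$ sum to $g$. For large $k$, every legal move has probability at least $e^{-\Lambda\beta}$.

Put $f=\pi/\mu$ on the legal set. Every legal move $b\to b'$ satisfies

$$\mu(b)P_{b,b'}\,(f(b)-f(b'))\le\eta .\tag{4}$$

To see this, assume that $f(b)>f(b')$, and let $S$ be the set of legal configurations with $f\ge f(b)$. The left side of (4) is the net flow from $b$ to $b'$. Every legal move leaving $S$ carries non-negative net flow. Since $S$ is balanced, these net flows sum to at most the flow into $S$ from illegal configurations, which is at most $\eta$.

Let $b^0,\dots,b^j$ be a sequence of $j\le\ell$ legal moves. Note that $\mu(b^0)/\mu(b^i)\le e^{i\Lambda\beta}$. Summing the bounds on $f(b^i)-f(b^{i+1})$ from (4) and multiplying by $\mu(b^0)$ gives

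$$\pi(b^0)\le\frac{\mu(b^0)}{\mu(b^j)}+\ell\eta\, e^{\ell\Lambda\beta}.$$

The last term tends to zero by the choice of $K$. Call a legal configuration *improvable* if it admits a sequence of at most $\ell$ legal forward hops with positive total gain. It follows that every improvable configuration has probability tending to zero.

*The remaining configurations.* Let $b$ be legal and not improvable, with particles at $i_1<\dots<i_m$. Put $i_{m+1}=N+1$, and let $s_j=i_{j+1}-i_j-2\ge0$ be the *slack* of particle $j$. Three facts follow.

(a) *$i_1\le p+1$, and $s_j<p$ for all $j$.* Otherwise, inject a particle and move it to site $p$, or advance particle $j$ by $p$ sites. Either gains $g$.

(b) *If $j\ge p$ and $s_j\ge1$, then one of $s_{j-p+1},\dots,s_{j-1}$ is positive.* Otherwise, the particles $j,j-1,\dots,j-p+1$ are spaced two apart. Advance each of them by one site, in that order. Since $p$ is odd, the arrival sites form a complete set of residues modulo $p$, so the gain is $g$.

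(c) *Let $J$ be the largest index with positive slack, or 0 if there is none. Then $J<p^2+L$.* Suppose not. By repeated use of (b), at least $p$ of the indices in $(J-p^2,J]$ have positive slack. For $j=J,J-1,\dots,J-p^2-L+1$ in turn, advance particle $j$ by

$$e_j=\min\{p,\ s_j+\dots+s_J\}$$

sites. These hops are legal, since $e_j\le s_j+e_{j+1}$ with $e_{J+1}=0$, and there are at most $\ell$ of them. The last $L$ particles to be moved each advance exactly $p$ sites, and together they gain $Lg$. The others make at most $p^3$ hops, and lose at most $p^3\Lambda<Lg$. So $b$ is improvable, a contradiction.

By (a) and (c), $i_{J+1}\le(p+1)(p^2+L)$. The particles from that site onward occupy $N-1,N-3,\dots$. Lemma 3.1 now gives (3). □

## Appendix 4. Proof of Proposition 3.2

Put $n=2N+4$ and $h=2n+1$. Let $M$ be the number of solutions of $\Gamma(N,n,h)$, and let $W$ be its total weight. Since $\phi$ is bounded, nondecreasing and eventually positive, there is an integer $s$ with

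$$\phi(sW)<(1+\delta)\phi(s),\qquad \delta=1/(2M).$$

Multiply all weights by $s$, and put $\epsilon=a_k(s)\to0$. For large $k$, every uphill flip is accepted with probability in $[\epsilon^{1+\delta},\epsilon]$. Values of $\Delta$ below are given before scaling.

*Local optima.* No $\Delta_v$ is zero. At a local optimum, therefore, all pendant edges are cut and each class has a common sign, because twins of opposite signs have opposite $\Delta$. Such a solution defines a configuration of $S_N$.

Say that a switch *holds* its class if their signs are opposite, and *pushes* it otherwise. Flipping a twin of $C_i$ has $\Delta=nD_i+h$ in the first case, and $\Delta=nD_i-h$ in the second. This value stays the same as the twins of $C_i$ flip one after another. Hence a solution with common class signs and cut pendant edges is a local optimum exactly when

$$D_i\ge-2\ \text{ for every held class},\qquad D_i\ge3\ \text{ for every pushed class}.\tag{5}$$

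By Lemma 3.2(i), its configuration is then settled. Let $\mathcal T$ be the set of local optima with configuration $b^*$. By Lemmas 3.1 and 3.2(iv), their cuts are at most $(1/2+O(1/N))\mathrm{OPT}$. It remains to show that $\pi(k)(\mathcal T)\to1$.

*Reaching $\mathcal T$.* A *kick* is a sequence of flips, at most one of them uphill, that ends at a local optimum. The claim is that from every solution, some sequence of kicks leads to $\mathcal T$.

First descend to a local optimum. A switch can then be reversed by flipping its pendant vertex, which is uphill, and then the switch itself, which is downhill. By (5), turning a pushing switch into a holding one is a kick. So all classes may be assumed held.

Now follow the steps of Lemma 3.2(iii).

- For a step of Type I, reverse the switch of the class concerned. Its twins flip downhill one by one, after which the switch holds again. The new configuration is settled, so this is a kick.
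- For a step of Type II, do the same with $C_0$. Then flip the twins of $C_1$, which is downhill because $D_1=-3$. Afterward the configuration is settled, $C_1$ is pushed with $D_1=3$, and all other classes are held. By (5), this too is a kick. One more kick makes the switch of $C_1$ hold.

This proves the claim. After deleting loops, there are at most $M$ kicks, each with fewer than $M$ flips.

*Flow estimates.* Put $c_0=(\kappa/\nu)^M$. Since $\pi(\sigma')\ge\pi(\sigma)P_{\sigma,\sigma'}$, every flip of a kick from $\sigma$ carries flow at least $c_0\epsilon^{1+\delta}\pi(\sigma)$. If the kick ends at $\sigma'$, the flow out of $\sigma'$ is at most $\epsilon\pi(\sigma')$. Hence

$$\pi(\sigma')\ge c_0\epsilon^\delta\pi(\sigma).\tag{6}$$

Let $\mathcal B$ be the set of solutions reachable from $\mathcal T$ with at most one uphill flip. By Lemma 3.2(v) with $r=1$, no such path ever has two displaced twins. Thus every local optimum in $\mathcal B$ belongs to $\mathcal T$, and (1) gives $\pi(\mathcal B\setminus\mathcal T)=O(\epsilon)$. The set $\mathcal B$ can be left only by an uphill flip from $\mathcal B\setminus\mathcal T$. So the flow out of $\mathcal B$, and hence the flow into it, is $O(\epsilon^2)$.

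For $\sigma\notin\mathcal B$, follow its kicks up to the first flip that enters $\mathcal B$. By (6), this flip carries flow at least

$$c_0^M\epsilon^{1+M\delta}\pi(\sigma)=c_0^M\epsilon^{3/2}\pi(\sigma).$$

Therefore $\pi(\sigma)=O(\epsilon^{1/2})$, and $\pi(k)(\mathcal T)\to1$. □

## Appendix 5. Proof of Proposition 3.3

If $q=1$, a single edge suffices. Let $q<1$, and put $m=(1-q)/(1+q)$. Use $\Gamma(N,n,h)$ with $h$ odd and $|h-2mn|\le1$. Here $N$ is fixed and $n\to\infty$. Propose each vertex at the times of its own rate-one Poisson process, which does not change the equilibrium distribution.

Let $X_i$ be the sum of the signs in $C_i$, divided by $mn$. For $\xi\in\mathbb R^{N+1}$, define, using the weights of $S_N$,

$$F(\xi)=\sum_{i<j}w_{ij}\frac{1+\xi_i\xi_j}{2},\qquad f_i(\xi)=\sum_jw_{ij}\xi_j=2\,\partial_iF(\xi).$$

At a sign vector $\sigma$, one has $D_i(\sigma)=-\sigma_if_i(\sigma)$. If switch $i$ has sign $y_i$, the *preferred* sign in $C_i$ is $-\operatorname{sign}(mnf_i(X)+hy_i)$. A twin adopts the preferred sign at rate 1 and abandons it at rate $q$.

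Call a sign vector $\tau$ *admissible* at $\xi$ if

$$-\tau_if_i(\xi)>-2\quad\text{for all }i.$$

If $\tau$ is admissible at $X$ with a fixed margin, the switches have signs $-\tau$, and $n$ is large, then the preferred signs are $\tau$. The condition is open and convex in $\xi$. At every $\xi$, the vector $\tau_i=-\operatorname{sign}f_i(\xi)$, with ties broken arbitrarily, is admissible with margin 2.

An *arc* from $\xi$ is a curve

$$t\mapsto\tau+e^{-(1+q)t}(\xi-\tau),\qquad0\le t\le t_0,\tag{7}$$

along which $\tau$ is admissible. A *route* is a finite concatenation of arcs.

*Step 1: from every point of $[-1/m,1/m]^{N+1}$, routes lead arbitrarily close to $\sigma^*$ or $-\sigma^*$.*

Let $Z$ be the closure of the set of endpoints of routes from the given point. It is compact. Since admissibility is open, every arc starting in $Z$ stays in $Z$.

Arcs of some fixed positive duration exist from every point of the box, and each shrinks the distance to $Q=[-1,1]^{N+1}$ by a fixed factor. Hence $Z\cap Q\ne\emptyset$. Choose $\xi\in Z\cap Q$ to minimize $F$ and, subject to this, to maximize $\|\xi\|_2$.

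For $\tau_i=-\operatorname{sign}f_i(\xi)$, the derivative of $F$ in the direction $\tau-\xi$ is $-\frac12\sum_i(|f_i|+f_i\xi_i)\le0$. By minimality it vanishes. So for each $i$, either $f_i(\xi)=0$ or $\xi_i=-\operatorname{sign}f_i(\xi)$.

Now let $\tau$ be random, with independent $\pm1$ coordinates and mean $\xi$. Every possible value of $\tau$ is admissible at $\xi$. Hence $\xi'=\xi+\theta(\tau-\xi)$ lies in $Z\cap Q$ for small $\theta>0$. Since $F$ is multilinear, $E[F(\xi')]=F(\xi)$, so every possible $\xi'$ also minimizes $F$. Moreover,

$$E\|\xi'\|_2^2=\|\xi\|_2^2+\theta^2\sum_i(1-\xi_i^2).$$

Therefore $\xi$ is a sign vector. It has $D_i(\xi)=|f_i(\xi)|\ge0$ for all $i$, so it is settled.

It remains to show that the steps of Lemma 3.2(iii) stay in $Z$. For a step $\sigma\to\sigma'$ of Type I, the vector $\sigma'$ is admissible at both $\sigma$ and $\sigma'$, and hence on the segment between them. Letting $t_0\to\infty$ in (7) gives $\sigma'\in Z$.

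For a step $\sigma\to\sigma'\to\sigma''$ of Type II, let $\zeta=(\sigma+\sigma')/2$. Both $\sigma'$ and $\sigma''$ are admissible at $\zeta$, as the following checks show.

- For $i=0$, $|f_0(\zeta)|=1$.
- For $i=1$, $D_1(\sigma)=5$ and $D_1(\sigma')=-3$, so $|f_1(\zeta)|=1$.
- For $i\ge2$, both $D_i(\sigma)$ and $D_i(\sigma')$ are at least $-1$, by Lemma 3.2(i).

Also, $\sigma'$ is admissible at $\sigma$, and $\sigma''$ is admissible at $\sigma''$. So one arc leads from $\sigma$ to $\zeta$, and arcs from $\zeta$ lead arbitrarily close to $\sigma''$. This completes Step 1.

*Step 2: concentration.*

In the *free process* with target $\tau$, the twins move independently, with preferred signs fixed at $\tau$. The mean of $X(t)$ is then given by the formula in (7), with $\xi=X(0)$. For each $\delta>0$ there are $c_1,C_1>0$ such that, from every initial state and for every $t_0$,

$$\Pr\Big(\sup_{t\le t_0}\|X(t)-EX(t)\|_\infty>\delta\Big)\le C_1(1+t_0)e^{-c_1n}.\tag{8}$$

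To prove (8), apply Hoeffding's inequality [12] on a time grid of small mesh $\theta$. Between grid points, a class receives more than $2n\theta$ proposals with exponentially small probability. Otherwise $X_i$ and its mean each move by $O(\theta/m)$.

When driven by the same proposals and acceptance variables, the actual twins agree with the free process as long as their preferred signs are $\tau$.

*Step 3: the equilibrium distribution.*

Put $\omega=1/(20N)$. Let $O_1$ and $O_2$ be the sets of points at sup-distance less than $\omega$ and $2\omega$, respectively, from $\{\pm\sigma^*\}$.

The weighted degrees of $S_N$ are at most $4N$. By Lemma 3.2(ii), $-\sigma_i^*f_i\ge5/2$ within distance $2\omega$ of $\sigma^*$. For large $n$, the preferred signs there are $\sigma^*$ whatever the switches do. The same holds for $-\sigma^*$. Apply (8) with $\delta=\omega$. After entering $O_1$, the process $X$ stays in $O_2$ for a time $t_n=e^{c_1n/2}$, with probability $1-o(1)$.

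By Step 1, each starting point has a route into $O_1$. For some $\delta>0$, each target of this route is admissible with margin $\delta$ within distance $\delta$ of its arc, and the closed $\delta$-ball about the endpoint lies in $O_1$. The maps (7) are contractions. So if the route has $j$ arcs, an initial error of $\delta/(j+1)$ and a further error of $\delta/(j+1)$ on each arc are harmless. By compactness, finitely many routes serve all starting points.

For each arc in turn, require the following events.

1. The next proposals are exactly the switches whose signs differ from $-\tau$. They are all accepted, and this takes at most unit time. For large $n$, the probability is at least $\frac12(q/\nu)^{N+1}$.
2. No switch is proposed during the arc. The probability is a positive constant, and the event is independent of the twins' proposals and acceptance variables.
3. The free process stays within the allowed error during the arc. By (8), the probability tends to one.

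Thus, from any solution, $O_1$ is reached in bounded time with probability at least $n^{-C_2}$, for some constant $C_2$. It is therefore reached by time $t_n$ with probability $1-o(1)$. Hence $X(t_n)\in O_2$ with probability $1-o(1)$, uniformly in the initial solution. Starting from equilibrium gives $\pi\{X\in O_2\}\to1$.

Let $W_0$ and $\mathrm{cut}_0$ refer to $S_N$. When $X\in O_2$, the cut weight between twins is

$$n^2\sum_{i<j}w_{ij}\frac{1-m^2X_iX_j}{2}=n^2\Big[(1-m^2)\frac{W_0}{2}+m^2\,\mathrm{cut}_0(\sigma^*)+O(\omega W_0)\Big].$$

By Lemma 3.1, this is $n^2(N^2/4+O(N))$. Lemma 3.2(iv) completes the proof, on choosing first $N$ and then $n$ large. □

## Appendix 6. Proof of Theorem 3.2

The following claim is also used in Appendix 7.

**Claim.** *Suppose that an oblivious algorithm is nowhere exponential, and that for each $z$, $a_k(z)>0$ for all large $k$. Then for every $\varepsilon>0$, some instance with rational weights has $\liminf_kr_k(\Gamma)\le1/2+\varepsilon$.*

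Pass to a subsequence along which $a_k(z)$ has a limit $a(z)$ for every rational $z$.

*Case 1: $a(z)>0$ for some $z>0$.* Let $p_+$ and $p_-$ be the limits of $a(z)$ and $a(-z)$ as $z\downarrow0$. Then $0<p_+\le p_-$. Take the instance of Proposition 3.3 for $q=p_+/p_-$ and $\varepsilon/2$, and multiply its weights by a rational $s>0$.

As $s\to0$, the matrix $\lim_kP(k)$ tends to $(1-p_-)I+p_-P'$, where $P'$ is the transition matrix in that proposition. This matrix is irreducible and has the same equilibrium distribution as $P'$. Equilibrium distributions are continuous at irreducible matrices, so a small $s$ proves the claim.

*Case 2: $a(z)=0$ for all $z>0$.* Pass to a further subsequence along which $V_k(y)/V_k(x)$ converges in $[0,\infty]$ for all positive rationals $x,y$. If every limit were $y/x$, then monotonicity in $z$ would make this subsequence asymptotically exponential, with $\beta_k=V_k(1)$. So some limit differs from $y/x$. After exchanging $x$ and $y$ if necessary, it is smaller than $y/x$.

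Hypothesis (H) now holds. Apply Proposition 3.1 if $\phi$ is unbounded, and Proposition 3.2 if it is bounded. This proves the claim.

By Theorem 3.1, it remains to show that $\rho\le1/2$ for an algorithm that is not asymptotically exponential.

Suppose first that $a_k(z)=0$ for some $z>0$ and infinitely many $k$. Multiply the weights of $S_N$ by $z$. By Lemma 3.2(ii), $\sigma^*$ is absorbing at those iterations, and Lemma 3.1 gives $\rho\le1/2$.

Otherwise, either $V_k(1)\not\to\infty$, or $V_k(z)/V_k(1)\not\to z$ for some $z>0$. Along some subsequence, therefore, $V_k(1)$ is bounded or $V_k(z)/V_k(1)$ stays away from $z$. This subsequence is nowhere exponential, and the claim applies to it. □

## Appendix 7. Proof of Theorem 3.3

Repeat the $k$th law $M_k$ times, and write $a_t$ for the acceptance function at step $t$. All the hypotheses are preserved.

*Case 1: there are $z,\gamma>0$ with $a_t(z)\le t^{-\gamma}$ for all large $t$.*

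Choose an integer $r\ge1$ with $\gamma(r+1)>1$, and an even $n>2r(N+1)+1$. Use $\Gamma(N,n,2n+1)$ with all weights multiplied by $s\ge z$. Start with no displaced twins, and let $Y$ count the displaced twins.

By Lemma 3.2(v), while $Y\le r$, step $t$ increases $Y$ with probability at most $a_t(s)$. If $1\le Y\le r$, it decreases $Y$ with probability at least $\kappa/\nu$.

An excursion from $Y=0$ begins at step $t$ with probability at most $a_t(s)$. Put $\theta=\nu a_t(s)/\kappa$. If $0<\theta\le1$, monotonicity in $t$ makes $\theta^{-Y}$ a supermartingale until the excursion reaches $0$ or $r+1$. So the excursion reaches $r+1$ with probability at most $\theta^r$. This bound is trivial for the other values of $\theta$. Hence

$$\Pr(Y\text{ ever exceeds }r)\le(\nu/\kappa)^r\sum_ta_t(s)^{r+1}.$$

By dominated convergence, the right side tends to zero as $s\to\infty$.

Before scaling, $r$ displaced twins change the cut by $O(rnN)=O(n^2N)$. So while $Y\le r$, Lemmas 3.1 and 3.2(iv) bound the cut by $(1/2+O(1/N))\mathrm{OPT}$. Choose first $N$ and then $s$ large.

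*Case 2: there are no such $z$ and $\gamma$.*

Choose integers $T_j$ with $T_{j+1}\ge2T_j$ and $a_{T_j}(j)\ge T_j^{-1/j}$. By monotonicity,

$$a_t(z)\ge T_j^{-1/j}\qquad\text{for }t\le T_j\text{ and }z\le j.\tag{9}$$

For large $j$, the interval $(T_j/2,T_j]$ contains at least $T_j^{3/4}/3$ disjoint windows of $L_j=\lfloor T_j^{1/4}\rfloor$ consecutive steps. Enumerate the rationals as $z_1,z_2,\dots$. Each $a_t(z_i)$ is monotone in $t$, so its oscillations over these windows sum to at most one. Some window therefore satisfies

$$\sum_i2^{-i}\operatorname{osc}a_t(z_i)\le3T_j^{-3/4}.\tag{10}$$

Let $t_j$ be its first step. The sequence $(a_{t_j})$ meets the hypotheses of the claim in Appendix 6. Fix the instance with rational weights that the claim supplies.

This instance has finitely many values of $\Delta$, all rational. By (10), throughout the window, the law of the solution is within total variation distance $O(L_jT_j^{-3/4})=o(1)$ of the law obtained by using $P(t_j)$ at every step of the window.

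By (9), under $P(t_j)$ the expected time to hit a fixed solution $\sigma^\circ$ is at most

$$H_j=\nu(\nu T_j^{1/j})^\nu=o(L_j).$$

Let $\bar c$ be the equilibrium mean of the cut under $P(t_j)$. Let $u(\sigma)$ be the expected sum of $\mathrm{cut}-\bar c$ along this chain, started at $\sigma$, before it hits $\sigma^\circ$. Then

$$|u|\le WH_j,\qquad u-P(t_j)u=\mathrm{cut}-\bar c.$$

Telescoping shows that the expected cut, averaged over $L_j$ steps, is within $2WH_j/L_j=o(1)$ of $\bar c$, from any initial law. So at some step of the window, the actual expected cut is at most $\bar c+o(1)$. The claim gives $\liminf_j\bar c\le(1/2+\varepsilon)\mathrm{OPT}$, which completes the proof. □
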